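# A Short Regret Proof for Contextual Unimodal Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Contextual Unimodal Learning (CUL), due to Qureshi and Tekin, allocates radio resources when the expected reward is unimodal in both arms and contexts. We give a short proof of its regret bound, with the same leading constant and the same context-dependent factors. Chernoff's inequality is the only concentration tool, and everything after one probabilistic lemma is deterministic. The published statement needs a correction: it is claimed for every sequence of contexts, and we show that in this generality it is false. Our bound holds for every sequence and has one extra term, the number of rounds whose context has so far appeared only logarithmically often. This term has bounded expectation for i.i.d. arrivals and for every fixed sequence in which each recurring context appears more than logarithmically often. In these cases the published bound follows in full. If the indices use the visit count of the current context in place of the round number, the same proof gives the published bound for all arrivals.**

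***Index Terms*—Contextual MAB, unimodal MAB, KL-UCB, resource allocation, regret bounds.**

## I. Introduction

A transmitter without channel state information has to learn its rate or power from acknowledgments. The best choice depends on side information, such as the available energy, and the expected reward is often unimodal in both the choice and the side information. Qureshi and Tekin [1] model this as a contextual unimodal multi-armed bandit (MAB). Their algorithm, CUL, explores only next to the empirically best arm, called the leader, and tightens its confidence bounds with data from other contexts. Their main theorem charges logarithmic regret only to the neighbors of the optimal arms, each discounted by a factor $\gamma_{x,a}\in[0,1]$.

The main difficulty is to show that the leader is rarely suboptimal. In [1], this step is asserted by analogy with a theorem about a different algorithm. We prove it by counting. Apart from a few exceptional rounds, a suboptimal arm can lead only while the optimal arm is undersampled, and during that period every arm is selected at most logarithmically often. The period therefore ends once the context has appeared often enough.

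This paper makes three contributions.

- We give a complete, elementary regret analysis of CUL for arbitrary context arrivals (Theorem 1). It recovers the bound of [1] unless some context is extremely rare (Corollary 1).
- We show that a restriction on the arrivals is necessary (Theorem 2). Thus the unrestricted claim in [1] is not proved here, because it is false.
- We show that changing the clock in the indices removes the restriction (Corollary 1).

Section II discusses earlier analyses. Sections III and IV describe the model and the algorithm. The proof is in Section V, the counterexample is in Section VI, and Section VII concludes.

## II. Related Work

### A. Unimodal Bandits

Combes and Proutiere [2] introduced OSUB, which explores around the leader and selects the leader at regular intervals. They split the rounds with a suboptimal leader into several classes and control these with a concentration inequality at stopping times. The indices of OSUB grow with the number of times the current leader has led, whereas those of CUL grow with the round number. Section VI shows that the leader bound of [2] does not transfer to CUL for all arrivals. Our local clock is modeled on that of OSUB.

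Trinh *et al.* [3] bound the number of rounds with a suboptimal leader for unimodal Thompson sampling. Saber, Ménard and Maillard [4] give a concise analysis of IMED-UB, using a boundary-crossing inequality, with remainder $O(\sqrt{\log T})$. These results concern other algorithms and have no contexts. Like [2] and [4], we charge badly estimated rounds to sample counts. We know of no analysis of CUL other than [1].

### B. KL-UCB Indices

Counting the selections of an arm by its sample size is standard for KL-UCB [5]. The last step of our proof uses this device as [1] does to obtain $\gamma_{x,a}$. Combining Chernoff's inequality with a small slack and an inequality like (4) below is also known [6], [7, Ch. 10], as is the use of an integrable random threshold beyond which the indices are reliable [7, Ch. 10].

The simplification here comes from arranging these ideas around a single threshold, common to all arms and contexts. The one estimate that allows no slack concerns the leader, and the forced selections reduce it to a convergent series. Table I compares the two proofs.

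**TABLE I. Comparison of the proofs**

| Step | In [1] | Here |
|---|---|---|
| Suboptimal leaders | Analogy with [2, Th. C.1] | Counting (Lemma 3) |
| Validity of refined indices | Appendix lemma, in the form of the peeling bound of [5] | Union bound (Lemmas 1 and 2) |
| Neighbors of the optimal arm | Appendix lemma and [5, Lemma 8] | Monotonicity of the divergence |

## III. Problem Formulation

### A. Description of the MAB Model

There are contexts $x_1,\dots,x_X$ and arms $a_1,\dots,a_A$, with $A\ge2$. Contexts or arms with consecutive indices are *neighbors*. Each pair $(x,a)$ has an i.i.d. sequence of rewards with mean $\mu(x,a)$. The rewards lie in $[0,K_a]$, where $K_a\in(0,1]$ is the known normalization constant used by the indices of [1]. Let $m^s_{x,a}$ be the average of the first $s$ rewards, with $m^0_{x,a}=0$.

In round $t$ the learner sees a context $x(t)$, selects an arm $a(t)$, and receives the next unused reward of that pair. The contexts may be deterministic, random, or dependent on the past.

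### B. Joint Unimodality of the Expected Reward

Each function $\mu(x,\cdot)$ and each function $\mu(\cdot,a)$ increases strictly up to its maximum and decreases strictly afterwards. The maximum may be at an endpoint. Write $a_x^*$ for the optimal arm in context $x$, and set
$$\mu_x^*=\mu(x,a_x^*),\qquad \Delta(x,a)=\mu_x^*-\mu(x,a).$$
Let $g>0$ be the smallest absolute difference of means between neighboring arms in one context or neighboring contexts for one arm.

### C. Definition of the Regret

The regret over $T$ rounds is
$$R(T)=\sum_{t=1}^T\Delta(x(t),a(t)).\tag{1}$$
Before round $t$, context $x$ has appeared $N_x(t)$ times and the pair $(x,a)$ has been selected $N_{x,a}(t)$ times. The sample mean of that pair is $\hat\mu_{x,a}(t)=m_{x,a}^{N_{x,a}(t)}$.

## IV. The Learning Algorithm

Let $d(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$, with the usual boundary values and $0\cdot\infty=0$. Put
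$$d_a(p,q)=d(p/K_a,q/K_a),\qquad f(n)=\log n+3\log\log n.$$
CUL uses the clock $h(t)=t$. We analyze at the same time *local-clock CUL*, which differs only in using $h(t)=N_{x(t)}(t)+1$.

For every pair $(y,a)$, the indices $l_{y,a}(t)\le u_{y,a}(t)$ are the endpoints of the interval
$$\{q\in[0,K_a]:\ N_{y,a}(t)\,d_a(\hat\mu_{y,a}(t),q)\le f(h(t))\},\tag{2}$$
which contains $\hat\mu_{y,a}(t)$.

Let $j_a^+$ be the largest $j\ge2$ with $l_{x_j,a}(t)\ge u_{x_{j-1},a}(t)$, or $1$ if there is none. Let $j_a^-$ be the smallest $j<X$ with $l_{x_j,a}(t)\ge u_{x_{j+1},a}(t)$, or $X$ if there is none. For the current context $x=x_j$, define a set of contexts and a refined index by
$$\mathcal U_{x,a}(t)=\{x_k:\ j<k\le j_a^+\ \text{ or }\ j_a^-\le k<j\},\qquad
\underline u_{x,a}(t)=\min_{y\in\{x\}\cup\,\mathcal U_{x,a}(t)}u_{y,a}(t).\tag{3}$$

The *leader* $L(t)$ maximizes $\hat\mu_{x,a}(t)$ over $a$. The leader and its neighbors are the *candidates*. Let $b$ be the number of earlier rounds with the same context and the same leader.

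- If $(b-1)/3\in\mathbb N$, the round is *forced*, and the leader is selected.
- Otherwise the round is *free*, and a candidate with the largest refined index is selected.

Ties are broken arbitrarily. When $h(t)\le2$ the indices are undefined, and a free round may select any arm. Nothing below depends on whether $0\in\mathbb N$, or on whether the tests defining $j_a^\pm$ are strict.

## V. Regret Analysis of CUL

### A. Preliminaries

For $p,q,r\in[0,K_a]$ with $q$ between $p$ and $r$,
$$d_a(p,r)\ge d_a(p,q)+2(r-q)^2.\tag{4}$$
To see this, integrate $\partial_v d(p,v)=(v-p)/(v(1-v))$ using $v(1-v)\le1/4$, and rescale using $K_a\le1$. The case $q=p$ is Pinsker's inequality.

Chernoff's inequality [8, Th. 1] states that the average of $s$ i.i.d. variables in $[0,1]$ with mean $\mu$ is at least $q\ge\mu$ with probability at most $e^{-s\,d(q,\mu)}$, and likewise for the lower tail. Adding the two tails gives
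$$\mathbb P\big(s\,d_a(m^s_{x,a},\mu(x,a))>z\big)\le2e^{-z}\qquad(s\ge1,\ z\ge0).\tag{5}$$

For $n\ge3$, the function $f$ is strictly increasing and $\log n\le f(n)\le3\log n$. Moreover,
$$\sum_{n\ge3}e^{-f(n)}=\sum_{n\ge3}\frac1{n\log^3n}<1.$$

We now recall the quantities in the bound of [1]. Fix $\epsilon>0$ and $T\ge3$. Let $\mathcal N'(x)$ consist of the neighbors $a$ of $a_x^*$ with $K_a\ge\mu_x^*$. For these arms, set
$$D_{x,a}=d_a(\mu(x,a),\mu_x^*),\qquad K^T_{x,a}=\left\lfloor\frac{(1+\epsilon)f(T)}{D_{x,a}}\right\rfloor,$$
with $1/\infty=0$. Let $d_a^+(p,q)$ equal $d_a(p,q)$ if $p<q$, and $0$ otherwise.

Suppose that the $s$th selection of $(x,a)$ occurs in round $t$. Its *target context* $y$ minimizes $u_{y,a}(t)$ over $\mathcal U_{x,a}(t)$. Put $M^s_{x,a}=N_{y,a}(t)$ and $\eta^s_{x,a}=\hat\mu_{y,a}(t)$, both being zero if the set is empty. If the selection never occurs or the indices are undefined, any convention may be used. Define
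$$\gamma_{x,a}=\frac1{K^T_{x,a}+1}\sum_{s=1}^{K^T_{x,a}+1}\mathbb P(E^s_{x,a}),\qquad
E^s_{x,a}=\{M^s_{x,a}\,d_a^+(\eta^s_{x,a},\mu_x^*)<f(T)\}.\tag{6}$$
Theorem 1 of [1] asserts that, for some positive $C_2(\epsilon)$ and $\beta(\epsilon)$,
$$\mathbb E[R(T)]\le\sum_x\sum_{a\in\mathcal N'(x)}\Delta(x,a)\left((1+\epsilon)\frac{\gamma_{x,a}\log T}{D_{x,a}}+\gamma_{x,a}+\frac{C_2(\epsilon)}{T^{\beta(\epsilon)}}\right)+O(\log\log T).\tag{7}$$

### B. Main Result

Let $c=24A/g^2$, and count the rounds with a rare context by
$$S(T)=\#\{t\le T:\ N_{x(t)}(t)\le c\log h(t)\}.$$

***Theorem 1:*** For each $\epsilon>0$ there is a finite $C(\epsilon)$, depending only on $\epsilon$, the means and the constants $K_a$, such that for either clock, any context arrivals and all $T\ge3$,
$$\mathbb E[R(T)]\le\sum_x\sum_{a\in\mathcal N'(x)}\Delta(x,a)\,\gamma_{x,a}\,(K^T_{x,a}+1)+\mathbb E[S(T)]+C(\epsilon).\tag{8}$$

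Since $S(T)\le X(1+c\log T)$, the expected regret is $O(\log T)$ for all arrivals.

***Corollary 1:*** The bound (7) holds, even without its $C_2$ term, whenever $\mathbb E[S(T)]=O(\log\log T)$. In particular, it holds for:

1. CUL with any fixed sequence in which each context either appears finitely often or satisfies $N_x(t)/\log t\to\infty$, such as a periodic sequence;
2. CUL with i.i.d. contexts;
3. local-clock CUL with arbitrary arrivals, with an implied constant independent of the arrivals.

*Proof:* Substituting $K^T_{x,a}\le(1+\epsilon)(\log T+3\log\log T)/D_{x,a}$ in (8) gives the first assertion. In all three cases $\mathbb E[S(T)]$ is bounded. In case 1, only finitely many rounds are counted. In case 2, Chernoff's inequality makes $\mathbb P(N_x(t)\le c\log t)$ exponentially small in $t$ for every context of positive probability. In case 3, each context contributes at most the number of integers $n\ge0$ with $n\le c\log(n+1)$. ∎

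### C. Proof of Theorem 1

Choose $0<\delta\le g/4$ so that
$$d_a(\mu(x,a)+\delta,\mu_x^*)\ge \frac{D_{x,a}}{1+\epsilon}\qquad\text{for all }x\text{ and }a\in\mathcal N'(x).\tag{9}$$
This is possible by continuity when $\mu_x^*<K_a$, and both sides are infinite when $\mu_x^*=K_a$. Define
$$V=\sup_{x,\,a,\,s\ge0}\big\{s\,d_a(m^s_{x,a},\mu(x,a))-s\delta^2\big\},$$
and let $Z$ be the smallest integer $s\ge3$ with $f(s)\ge V$ and $s\delta^2\ge V$.

Call a count $s\ge0$ *bad* for $(x,a)$ if
$$s<Z\qquad\text{or}\qquad s\,d_a(m^s_{x,a},\mu(x,a))>f(s).$$
Badness depends only on the reward sequences. A round is *regular* if, in its context, neither the leader nor the selected arm currently has a bad count. Let $W$ be the total number of irregular rounds.

***Lemma 1:*** $\mathbb E[W]$ is bounded by a constant depending only on $X$, $A$ and $\delta$.

*Proof:* By (5) and a union bound, for $z\ge0$,
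$$\mathbb P(V>z)\le2XA\sum_{s\ge1}e^{-z-s\delta^2}\le2XA\,\delta^{-2}e^{-z}.$$
Therefore
$$\mathbb E[Z]\le3+\sum_{s\ge3}\big(\mathbb P(V>f(s))+\mathbb P(V>s\delta^2)\big)\le3+2XA\,\delta^{-2}(1+\delta^{-2}).$$
By (5) again, the expected number of bad counts of one pair is at most $\mathbb E[Z]+2\sum_{s\ge3}e^{-f(s)}\le\mathbb E[Z]+2$.

Consider the rounds with context $x$ and $N_{x,a}(t)=s$. Arm $a$ is selected in at most one of them. It leads in at most five, because any five consecutive values of $b$ include a forced round, which increases the count. Each bad count thus causes at most six irregular rounds, so $\mathbb E[W]\le6XA(\mathbb E[Z]+2)$. ∎

From here until the final expectation, we work on a fixed outcome with $V<\infty$. We omit the round from the notation when it is clear. Pinsker's inequality gives $2s(m^s_{x,a}-\mu(x,a))^2\le V+s\delta^2\le2s\delta^2$ for $s\ge Z$. Hence
$$N_{x,a}\ge Z\quad\Longrightarrow\quad|\hat\mu_{x,a}-\mu(x,a)|\le\delta.\tag{10}$$
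In a regular round, this applies to both the leader and the selected arm.

***Lemma 2:*** In a regular round with context $x$ and leader $L$,
$$\underline u_{x,a}\ge\mu(x,a)-\delta\ \text{ for every arm }a,\qquad\text{and}\qquad\underline u_{x,L}\ge\mu(x,L).$$

*Proof:* We have $h(t)>N_{x,L}\ge Z$, so $f(h(t))\ge f(N_{x,L})\ge V$. We first show that every pair $(y,a)$ satisfies
$$u_{y,a}\ge\mu(y,a)-\delta,\qquad l_{y,a}\le\mu(y,a)+\delta.\tag{11}$$
If one of these failed, its right side $q$ would lie outside the interval (2) and between $\hat\mu_{y,a}$ and $\mu(y,a)$. With $s=N_{y,a}$, (4) would give
$$s\,d_a(\hat\mu_{y,a},\mu(y,a))\ge s\,d_a(\hat\mu_{y,a},q)+2s\delta^2>V+2s\delta^2,$$
contrary to the definition of $V$.

Since $2\delta<g$, (11) shows that a test $l_{y,a}\ge u_{y',a}$ between neighboring contexts succeeds only if $\mu(y,a)>\mu(y',a)$. By unimodality, $\mu(\cdot,a)$ increases up to index $j_a^+$ and decreases from index $j_a^-$ on. So every $y\in\mathcal U_{x,a}$ has $\mu(y,a)\ge\mu(x,a)+g$, and hence $u_{y,a}\ge\mu(x,a)$. It follows that
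$$\underline u_{x,a}\ge\min\{u_{x,a},\mu(x,a)\}.$$
Together with (11), this proves the first claim. The count of the leader is not bad, so $\mu(x,L)$ lies in its interval (2). This proves the second. ∎

***Lemma 3:*** If round $t$ is regular, has context $x$, and has a suboptimal leader, then
$$1\le N_x(t)\le\max\{4W,\ c\log h(t)\}.$$

*Proof:* The lower bound holds because the leader has at least $Z$ samples. Also $N_{x,a_x^*}(t)<Z$, since otherwise (10) would give $a_x^*$ a larger sample mean than the leader.

Consider a free regular round $t'<t$ with context $x$, and let $a$ be the arm selected in it. This arm has at least $Z$ samples, so $a\ne a_x^*$. Some candidate $a'$ in round $t'$ has $\mu(x,a')\ge\mu(x,a)+g$:

- If $a$ is the leader, take its neighbor in the direction of $a_x^*$.
- Otherwise take the leader. By (10), its mean is at least $\mu(x,a)-2\delta$. As it is a neighbor of $a$, its mean is then at least $\mu(x,a)+g$.

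Since $a$ was selected, Lemma 2 and (10) give, in round $t'$,
$$u_{x,a}\ge\underline u_{x,a}\ge\underline u_{x,a'}\ge\mu(x,a)+g-\delta\ge\hat\mu_{x,a}+g/2.$$
By (2) and Pinsker's inequality,
$$1\le N_{x,a}(t')\le 2f(h(t'))/g^2\le6g^{-2}\log h(t).$$
An arm is selected at most once with each count. So there are at most $6Ag^{-2}\log h(t)=(c/4)\log h(t)$ such rounds $t'$.

At least half of the visits to $x$ before round $t$ are free, because for each forced round the preceding round with the same context and leader is free. Hence $N_x(t)/2\le W+(c/4)\log h(t)$, which implies the claim. ∎

*Completion of the proof:* Set aside round $T$, the irregular rounds, and the regular rounds with a suboptimal leader. Each value of $N_x$ occurs at only one visit to $x$. By Lemma 3, we have therefore set aside at most $1+W+4XW+S(T)$ of the first $T$ rounds, and each costs at most $1$.

Take a remaining round $t<T$ with context $x$ in which an arm $a\ne a_x^*$ is selected, say for the $s$th time in that context. The leader is $a_x^*$, so the round is free and $a$ is a neighbor of $a_x^*$. By Lemma 2,
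$$K_a\ge\underline u_{x,a}\ge\underline u_{x,a_x^*}\ge\mu_x^*.$$
Thus $a\in\mathcal N'(x)$, and (2) and (3) give
$$N_{y,a}\,d_a^+(\hat\mu_{y,a},\mu_x^*)\le f(h(t))<f(T)\qquad\text{for all }y\in\{x\}\cup\mathcal U_{x,a}.\tag{12}$$

We use (12) twice. For $y=x$, (10) gives $\hat\mu_{x,a}\le\mu(x,a)+\delta<\mu_x^*$. Since $d_a(\cdot,\mu_x^*)$ is nonincreasing below $\mu_x^*$, (9) and (12) yield $s-1=N_{x,a}\le K^T_{x,a}$. For $y$ equal to the target context, (12) says that $E^s_{x,a}$ occurs. This event also occurs when there is no target context. Consequently
$$R(T)\le\sum_x\sum_{a\in\mathcal N'(x)}\Delta(x,a)\sum_{s=1}^{K^T_{x,a}+1}\mathbf 1(E^s_{x,a})+S(T)+(4X+1)W+1.$$
Taking expectations and using (6) and Lemma 1 proves (8). ∎

## VI. Effect of Context Arrivals

Section VI-C of [1] states that (7) holds for all context sequences. We show that it does not. In particular, the condition $N_x(t)/\log t\to\infty$ in Corollary 1 cannot be replaced by a lower bound on this ratio that is independent of the instance.

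***Theorem 2:*** Fix a sequence of two contexts with $x(1)=x(2)=x_2$ and
$$0<\rho:=\limsup_{t\to\infty}\frac{N_{x_1}(t)}{\log t}<\infty.$$
For every $\epsilon>0$ there is a jointly unimodal instance with three arms on which CUL violates (7), however ties are broken.

*Proof:* Choose $\lambda>0$ with $N_{x_1}(t)\le\lambda\log t$ for all $t\ge3$. Put $\kappa=1-e^{-1/\lambda}$, and let $0<\theta<1/4$. The rewards take values in $\{0,K_a\}$, with the following parameters.

| | $a_1$ | $a_2$ | $a_3$ |
|---|---|---|---|
| $K_a$ | $(1-\theta)\kappa$ | $\kappa$ | $1$ |
| $\mu(x_1,a)$ | $(1-2\theta)\kappa$ | $\kappa/2$ | $\kappa/4$ |
| $\mu(x_2,a)$ | $(1-\theta)\kappa$ | $\kappa$ | $1$ |

This is a jointly unimodal rate selection problem of the kind in [1, Sec. IV-A]. In context $x_1$, the optimal arm is $a_1$ and $\mathcal N'(x_1)=\{a_2\}$. The set $\mathcal N'(x_2)$ is empty. With $\Delta=\Delta(x_1,a_2)$, the bound (7) would imply
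$$\limsup_{T\to\infty}\frac{\mathbb E[R(T)]}{\log T}\le\frac{(1+\epsilon)\Delta}{d(1/2,1-2\theta)}.\tag{13}$$

Consider only the rounds with context $x_1$. Refinement has no effect in them, since $x_2\in\mathcal U_{x_1,a}$ implies $u_{x_2,a}\ge l_{x_2,a}\ge u_{x_1,a}$. The index of $a_1$ is always below $\kappa$. The index of $a_3$ is always at least $\kappa$, because either $\hat\mu_{x_1,a_3}\ge\kappa$ or
$$N_{x_1,a_3}\,d(\hat\mu_{x_1,a_3},\kappa)\le\lambda\log t\cdot d(0,\kappa)=\log t\le f(t).$$

With probability $1/2$, the first reward of $(x_1,a_2)$ is positive. We claim that on this event $a_1$ is never selected in context $x_1$. Suppose it is first selected in round $t$, so that its sample mean is still zero.

- If $a_2$ has already been selected, its sample mean is positive, and the leader is $a_2$ or $a_3$. Round $t$ must then be free. But $a_3$ is a candidate with a larger index than $a_1$, a contradiction.
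- If $a_2$ has not been selected, its index has been $\kappa$ throughout, and it is always a candidate. Round $t$ must then be forced, with leader $a_1$. But the first round with leader $a_1$ was free and had candidates $a_1,a_2$. It therefore selected $a_2$, again a contradiction.

Hence $\mathbb E[R(T)]\ge\frac12\Delta\,N_{x_1}(T+1)$, and the left side of (13) is at least $\Delta\rho/2$. Since $d(1/2,1-2\theta)\to\infty$ as $\theta\to0$, (13) fails for small $\theta$. ∎

For a concrete case, let $x_1$ arrive in rounds $4,8,16,\dots$, so that we may take $\lambda=\rho=1/\log2$ and $\kappa=1/2$. With $\theta=1/200$ and $\epsilon=1/10$, the right side of (13) is below $0.69\Delta$, while the left side exceeds $0.72\Delta$.

On the event used in the proof, the optimal arm leads at most once in context $x_1$. The step of [1] that fails is therefore the $O(\log\log T)$ bound on the expected number of rounds with a suboptimal leader.

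Rarity also matters for schedules that depend on the horizon. Let $x_2$ occupy the first $T/2$ rounds and $x_1$ the rest, in the instance above. For large even $T$, the same argument applies to the first $\lfloor\lambda\log(T/2)\rfloor$ visits to $x_1$. So, for small $\theta$, (7) does not hold with a constant uniform over these schedules. Theorem 1 covers them through $S(T)$, and local-clock CUL satisfies (7) on them.

## VII. Conclusion

The regret analysis of CUL reduces to Chernoff's inequality and a count of the visits made while the optimal arm is undersampled. This gives the bound of Qureshi and Tekin, with its constants and its factors $\gamma_{x,a}$, plus an explicit term for rare contexts. That term is bounded under mild conditions on the arrivals, cannot be omitted in general, and is bounded for all arrivals when the indices use a local clock.
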